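# Rollout-Optimal Continuous-Time Reinforcement Learning: $N^{(d-2)/(d+2)}$ Rollouts for $N$ Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning (CTRL), one rollout can be measured many times, so rollouts and measurements are separate costs. We determine how few rollouts suffice when the number of measurements stays at order $\epsilon^{-2}$. Consider a non-degenerate diffusion on the $d$-dimensional torus, with Lipschitz function classes of distributional Eluder dimension $D$ and log-covering number $\beta$. For $d\ge3$, we find an $\epsilon$-optimal policy using $\tilde O(D\beta/\epsilon^2)$ measurements and only $\tilde O\big(D(\beta/\epsilon^2)^{(d-2)/(d+2)}\big)$ rollouts. For $d\le2$, $\tilde O(D)$ rollouts suffice. Under pointwise Eluder dimension $E$, the rollout count becomes $\tilde O\big(E\epsilon^{-(d-2)_+/(d+1)}\big)$. Both rollout bounds are optimal up to logarithmic factors, even against learners with unlimited measurements. If either non-degeneracy or compactness is dropped, nearly $\epsilon^{-2}$ rollouts can be necessary despite small $D$ and $\beta$.

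## 1 Introduction

A learner in CTRL decides how many trajectories to generate and how often to measure each one. A new trajectory may require resetting a physical system or integrating an expensive model. A further measurement needs only a sensor reading or a reward query.

Zhao et al. (2025a) studied this trade-off under general function approximation. With $N$ measurements, taken $m$ per rollout, their algorithm $\mathrm{PURE}_{\mathrm{LowRollout}}$ has suboptimality gap
$$\tilde O\Big(\sqrt{C_{\mathcal T,m}/N}+m/N\Big).$$
The *independency coefficient* $C_{\mathcal T,m}$ compares an independent measurement with one conditioned on the earlier measurements of its rollout. Their bound calls for $\epsilon^{-1}+(C_{\mathcal T,m}/m)\epsilon^{-2}$ rollouts. They estimate the coefficient in one example, and at a fixed horizon that estimate is linear in $m$. The rollout count then remains of order $\epsilon^{-2}$. This leaves a basic question:

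> *How many independent measurements is one rollout of a diffusion worth?*

Even a constant coefficient leaves $1/\epsilon$ rollouts, as does any conversion of a regret bound by averaging. So we also ask:

> *Can fewer than $1/\epsilon$ rollouts suffice, and what is the optimal number?*

Both answers depend on the state dimension $d$. Our contributions are as follows.

1. We prove a sampling theorem for non-degenerate diffusions on the torus. For least squares over any Lipschitz class, $M$ measurements on $\tilde O(M^{(d-2)_+/(d+2)})$ rollouts give the same guarantee as $M$ independent measurements (Theorem 4.3).
2. We use it to bound the rollout complexity of a phased optimistic algorithm, with no independency coefficient (Theorem 4.4). The pointwise Eluder dimension gives a smaller exponent (Theorem 5.1).
3. We prove matching lower bounds (Theorems 6.1 and 6.2). We also show that neither of our two assumptions on the diffusion can be dropped (Proposition 6.3).

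The table gives the resulting optimal number of rollouts, up to logarithmic factors, with the complexity of the classes held fixed.

| Eluder dimension | $d\le2$ | $d=3$ | $d=4$ | any $d\ge3$ |
|---|---|---|---|---|
| distributional | $1$ | $\epsilon^{-2/5}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2(d-2)/(d+2)}$ |
| pointwise | $1$ | $\epsilon^{-1/4}$ | $\epsilon^{-2/5}$ | $\epsilon^{-(d-2)/(d+1)}$ |

## 2 Related Works

**Continuous-Time Reinforcement Learning.** Treven et al. (2023) introduced measurement selection strategies with noisy derivative observations. We take our model, confidence sets and complexity measure from Zhao et al. (2025a). Several later works use other observation models. Zhao et al. (2025b) prove variance-dependent regret bounds, and Blanchet et al. (2026) prove logarithmic regret under curvature and stability conditions. These bounds correspond to at least $1/\epsilon$ episodes. Mou (2026) uses ellipticity for offline value function approximation. We know of no earlier result that identifies dimension-dependent rollout exponents for general function classes.

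**Learning from Trajectories and Batches.** Tu et al. (2022), Ziemann and Tu (2022) and Shekhtman et al. (2025) obtain rates in the total number of observations under small-ball, hypercontractivity or parametric regularity conditions. We impose no such condition on the class. Chan et al. (2021) analyze batches through the Eluder dimension, and the last step of Appendix C is a variant of their counting lemma. Our output rule uses policy certificates (Dann et al., 2019). Our hard instances use the familiar device of poor actions that encode the location of a good one (see Amin et al., 2011).

**Occupation Measures of Diffusions.** Continuous observation is known to accelerate density estimation, with a transition at $d=2$ (Castellana and Leadbetter, 1986; Dalalyan and Reiß, 2007). Brownian motion comes within $r$ of every point of the torus in time $\tilde\Theta(r^{-(d-2)_+})$ (Dembo et al., 2003, 2004). This explains our bounds for $d\le2$. For $d\ge3$, covering at scale $\epsilon$ would cost $\epsilon^{-(d-2)}$ rollouts, far more than we use. Our proof uses Kac's second-moment argument and a random density resembling the soft local times of Popov and Teixeira (2015).

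## 3 Preliminaries

**Diffusion SDE.** We rescale the horizon to $1$. Given a policy $\pi\in\Pi$ mapping $\mathcal X$ to $\mathcal U$, and an initial law $q\in\mathcal Q$, the state follows
$$dx(t)=f^*(z(t))\,dt+g^*(z(t))\,dw(t),\qquad z(t)=(x(t),\pi(x(t))),\qquad x(0)\sim q.$$
Here $w$ is a $d$-dimensional Wiener process. The scalar coefficient $g^*$ is known. The drift $f^*\in\mathcal F$ and the reward $b^*\in\mathcal R$ are unknown.

Let $R(\pi,q,f,b)=\mathbb E\int_0^1b(z(t))\,dt$ when the drift is $f$. A pair $(\pi,q)$ is *$\epsilon$-optimal* if $R(\pi,q,f^*,b^*)$ is within $\epsilon$ of its supremum. The *occupancy measure* $p_{\pi,q}$ is the true law of $z(t)$ at a uniformly random time. We write $p(h)=\int h\,dp$.

**Measurement Model.** A measurement at time $t$ returns
$$z(t),\qquad y=f^*(z(t))+\xi,\qquad y'=b^*(z(t))+\xi'.$$
Given the path and all earlier observations, the noise has independent centered Gaussian coordinates of variance at most $\sigma^2$.

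*Remark 3.1.* This is the measurement model of Zhao et al. (2025a). It describes a noisy reward oracle together with either a known drift or a drift sensor. Finite differences taken over overlapping parts of one path do not have fresh noise, and our upper bounds do not cover them.

**Eluder Dimensions.** The class of errors is
$$\mathcal H=\{\|f-f^*\|:f\in\mathcal F\}\cup\{|b-b^*|:b\in\mathcal R\}.$$
A sequence of measures $p_1,\dots,p_l$ is *$\lambda$-independent* if there are $h_1,\dots,h_l\in\mathcal H$ with
$$p_i(h_i^2)>\lambda^2\quad\text{and}\quad\sum_{j<i}p_j(h_i^2)\le\lambda^2\qquad\text{for all }i.$$

Let $D(\eta)$ be the greatest length of a sequence of occupancy measures that is $\lambda$-independent for some $\lambda\ge\eta$. This is a distributional Eluder dimension (Jin et al., 2021). In the notation of Zhao et al. (2025a), $D(\eta)\le d_{\mathcal F,\eta^2}+d_{\mathcal R,\eta^2}$.

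Define $E(\eta)$ in the same way, with point masses on $\mathcal X\times\mathcal U$ in place of occupancy measures. This is the pointwise Eluder dimension of Russo and Van Roy (2013), centered at the true model.

## 4 Provable CTRL with Few Rollouts

Our algorithm is $\mathrm{PURE}_{\mathrm{LowRollout}}$ with independent uniform measurement times and two changes. It repeats each policy for $n$ rollouts, and it returns the policy with the best certified value.

There are $K$ phases and $N=Knm$ measurements. Let $\mathcal F_\alpha\subseteq\mathcal F$ and $\mathcal R_\alpha\subseteq\mathcal R$ be finite sup-norm $\alpha$-covers, where $\alpha\in[0,1]$. Fix
$$\beta\ge\log\big(2K|\mathcal F_\alpha||\mathcal R_\alpha|/\delta\big)+\alpha N.\tag{1}$$
Let $\mathcal D_k$ be the data collected before phase $k$. Set $\mathcal L_k(f)=\sum_{\mathcal D_k}\|f(z)-y\|^2$ and $\mathcal L_k(b)=\sum_{\mathcal D_k}(b(z)-y')^2$.

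> **Algorithm 1 (phased optimism).** For $k=1,\dots,K$:
>
> 1. Set $\mathcal F_k=\{f\in\mathcal F:\mathcal L_k(f)\le\inf_{\mathcal F}\mathcal L_k+C_0\beta\}$, with $C_0$ from Lemma B.2. Define $\mathcal R_k$ likewise.
> 2. Obtain $(\pi_k,q_k)$ by maximizing $R$ over $\Pi\times\mathcal Q\times\mathcal F_k\times\mathcal R_k$.
> 3. Record $\underline R_k=\inf_{f\in\mathcal F_k,\,b\in\mathcal R_k}R(\pi_k,q_k,f,b)$.
> 4. Run $n$ independent rollouts of $(\pi_k,q_k)$. Measure each at $m$ independent uniform times.
>
> Return the pair $(\pi_k,q_k)$ with the largest $\underline R_k$.

As usual, we assume that maximizers exist and that all selections are measurable. The first assumption below is that of Zhao et al. (2025a). The second is our addition.

**Assumption 4.1.** For some $L\ge1$, all $f\in\mathcal F$, $b\in\mathcal R$, $\pi\in\Pi$ and $g^*$ are $L$-Lipschitz. Moreover, $\|f\|\le1$, $0\le b\le1$ and $|g^*|\le L$.

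**Assumption 4.2.** (a) The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. (b) We have $g^*\ge1/L$.

Initial laws are arbitrary and may be point masses. Throughout, $\epsilon,\delta\in(0,1/2)$. The letters $c,C$ denote positive constants that depend only on $(d,L,\sigma)$ and may change between occurrences. Put
$$\gamma=\frac{(d-2)_+}{d+2},\qquad\gamma'=\frac{(d-2)_+}{d+1}.$$
Let $p_k=p_{\pi_k,q_k}$, and let $\hat\mu_k$ be the empirical law of the $nm$ points measured in phase $k$.

**Theorem 4.3 (sampling).** *Suppose Assumptions 4.1 and 4.2 hold, and let $(\pi_k,q_k)$ be chosen by any adaptive rule. Let $M\ge2$ and*
$$nm\ge M,\qquad n\ge CM^{\gamma}\log^2(KM/\delta).\tag{2}$$
*Let $\mathcal G$ be a finite class of $2L$-Lipschitz functions from $\mathcal X\times\mathcal U$ to $[0,2]$. With probability at least $1-\delta$, for all $h\in\mathcal G$ and $k\le K$,*
$$\sum_{j\le k}p_j(h^2)\le72\sum_{j\le k}\hat\mu_j(h^2)+\frac{C\log(2|\mathcal G|/\delta)}{M}.$$

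Up to constants, this is the inequality given by $M$ independent samples per phase. Condition (2) does not involve $\mathcal G$, so $\log|\mathcal G|$ may be much larger than the number of rollouts.

**Theorem 4.4.** *Suppose Assumptions 4.1 and 4.2 hold. There is a constant $c_0$ such that the following holds with $\eta=c_0\epsilon$. If $K>D(\eta)$ and (2) holds with $M=C\beta/\epsilon^2$, then Algorithm 1 returns an $\epsilon$-optimal pair with probability at least $1-\delta$.*

Given an integer bound $D\ge\max\{1,D(\eta)\}$, take $K=D+1$ and the smallest admissible $n$ and $m$. The algorithm then uses
$$\tilde O\big(D\beta/\epsilon^2\big)\ \text{measurements}\qquad\text{and}\qquad\tilde O\big(D(\beta/\epsilon^2)^{\gamma}\big)\ \text{rollouts}.$$
Thus the measurement bound of Zhao et al. (2025a) is preserved. In (1) one can take $\alpha=0$ for finite classes, and $\alpha=\tilde\Theta(\epsilon^2/K)$ in general.

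*Remark 4.5.* A cone of radius and height $r$ explains the exponents. Its squared $L^2$ norm has order $r^{d+2}$ and its $L^1$ norm has order $r^{d+1}$. One random measurement meets it with probability of order $r^d$. For $d\ge3$, a whole rollout meets it with probability of order $r^{d-2}$. Setting $r^{d+2}=\epsilon^2$ gives $\epsilon^{-2\gamma}$ rollouts, and setting $r^{d+1}=\epsilon$ gives $\epsilon^{-\gamma'}$.

### 4.1 Proof Sketch

The full proofs are in Appendices A and B. Let $s\approx M^{1/(d+2)}$.

1. **Smoothing the paths.** Cut time into windows of length $s^{-2}$. Replace the occupation measure of each window by its conditional expectation one window earlier. For $[0,1]$-valued functions this costs about $\log|\mathcal G|/(ns^2)$.
2. **Domination.** Once $n$ exceeds $s^{(d-2)_+}$ by a polylogarithmic factor, the smoothed measure dominates $p_k/2$ outside a negligible set. This event does not depend on $\mathcal G$.
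3. **Large and small errors.** Where a Lipschitz function is much larger than $1/s$, it is nearly constant on cubes of side $1/s$. Elsewhere its square is $O(s^{-2})$. The total error therefore has order $s^{-d-2}\log|\mathcal G|$.
4. **Counting phases.** Every phase that fails to certify its policy extends an $\eta$-independent sequence. There are at most $D(\eta)$ such phases.

## 5 Improved Rollout Efficiency under the Pointwise Eluder Dimension

The value of a policy is controlled by the $L^1$ error of the model. A bound on $E$ lets the same algorithm exploit this fact.

**Theorem 5.1.** *Suppose Assumptions 4.1 and 4.2 hold. Let $\eta=c_0\epsilon$ and $I=\lceil\log_2(8/\eta)\rceil$. If*
$$K>2I\,E(\eta/4),\qquad nm\ge\frac{CI\beta}{\epsilon^2},\qquad n\ge C\Big(\frac I\epsilon\Big)^{\gamma'}\log^2\frac{K}{\epsilon\delta},$$
*then Algorithm 1 returns an $\epsilon$-optimal pair with probability at least $1-\delta$.*

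The proof is in Appendix C. The algorithm uses $\tilde O(E\beta/\epsilon^2)$ measurements and $\tilde O(E\epsilon^{-\gamma'})$ rollouts. The rollout count does not depend on the covering numbers, and $\gamma'<1$ in every dimension. The theorem applies in particular to linear classes with bounded Lipschitz features.

## 6 Lower Bounds

A learner chooses an element of $\Pi\times\mathcal Q$ adaptively for each rollout. It knows the classes and sees every path in full. It has an arbitrarily large finite measurement budget and may choose measurement times after seeing the path.

We call a learner *open-loop* if it fixes the times for each rollout before that rollout begins. All samplers of Zhao et al. (2025a) are of this kind. A learner *fails* if, for some $b^*\in\mathcal R$, its output is not $\epsilon$-optimal with probability at least $1/2$.

All instances below have $L=1$, $\mathcal F=\{0\}$ and unit reward noise. The Eluder bounds hold for every choice of $b^*$.

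**Theorem 6.1.** *Let $A$ and $B$ be integers with*
$$A\ge2^{13},\qquad4\log_2(A/\epsilon)\le B\le(8\epsilon)^{-d}.\tag{3}$$
*There is an instance satisfying Assumptions 4.1 and 4.2 with*
$$|\mathcal R|=A^B,\qquad D(\eta)\le CA\min\{B,\epsilon^2/\eta^2\}\quad\text{for all }\eta>0,\tag{4}$$
*on which every learner with at most $cA(B/\epsilon^2)^\gamma$ rollouts fails. Every open-loop learner with at most $cAB/\epsilon^2$ measurements also fails.*

On this instance $D(c_0\epsilon)=O(A)$ and $\beta=\tilde O(B)$. Hence both bounds from Theorem 4.4 are tight in $D$, $\beta$ and $\epsilon$ together, up to logarithms, throughout the range (3).

**Theorem 6.2.** *For every integer $A\ge4$ and every $\epsilon\le c$, there is an instance satisfying Assumptions 4.1 and 4.2, with $|\mathcal R|=A$ and $E(\eta)\le A$ for all $\eta>0$, on which every learner with at most $cA\epsilon^{-\gamma'}$ rollouts fails.*

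**Proposition 6.3.** *Assume (3). There are instances satisfying Assumption 4.1 and (4) of each of the following kinds.*

- *(a) $\mathcal X=\mathbb R$, $g^*=1$, and every learner with at most $cAB/\epsilon^2$ rollouts fails.*
- *(b) $\mathcal X=\mathbb T^d$, $g^*=0$, and every learner with at most $cAB^{1-2/d}/\epsilon^2$ rollouts fails.*

Take $A$ constant and $B$ of order $\log(1/\epsilon)$. Then $\log|\mathcal R|$ and $\sup_\eta D(\eta)$ are logarithmic, yet $\tilde\Omega(\epsilon^{-2})$ rollouts are needed. So under the assumptions of Zhao et al. (2025a) alone, no measurement strategy saves a power of $\epsilon$ in the worst case. The proofs are in Appendix D.

## 7 Conclusion and Limitations

**Conclusion.** For least squares over Lipschitz classes in dimension $d\ge3$, $n$ rollouts of a non-degenerate diffusion on the torus can replace about $n^{(d+2)/(d-2)}$ independent measurements. This yields the optimal rollout complexity of CTRL in that setting. The two Eluder dimensions give the same measurement exponent but different rollout exponents.

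**Limitations.** Our constants are not optimized and can be exponentially large in the dimension and the horizon. We do not determine the logarithmic factors, which are the whole dependence on $\epsilon$ when $d\le2$. An unknown drift requires fresh measurement noise (Remark 3.1). The algorithm assumes optimistic planning and pessimistic evaluation oracles.

## References

- K. Amin, M. Kearns, U. Syed (2011). Bandits, query learning, and the haystack dimension. *COLT*.
- J. Blanchet, L. Hao, R. Xu (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.
- J. Castellana, M. Leadbetter (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* 21.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett, M. Jordan (2021). Parallelizing contextual bandits. arXiv:2105.10590.
- A. Dalalyan, M. Reiß (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137.
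- C. Dann, L. Li, W. Wei, E. Brunskill (2019). Policy certificates: towards accountable reinforcement learning. *ICML*.
- A. Dembo, Y. Peres, J. Rosen (2003). Brownian motion on compact manifolds: cover time and late points. *Electron. J. Probab.* 8.
- A. Dembo, Y. Peres, J. Rosen, O. Zeitouni (2004). Cover times for Brownian motion and random walks in two dimensions. *Ann. of Math.* 160.
- C. Jin, Q. Liu, S. Miryoosefi (2021). Bellman Eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- A. Maurer (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4.
- S. Menozzi, A. Pesce, X. Zhang (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272. arXiv:2006.07158.
- W. Mou (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
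- S. Popov, A. Teixeira (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni, S. Tu (2025). Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434.
- L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, A. Krause (2023). Efficient exploration in continuous-time model-based reinforcement learning. arXiv:2310.19848.
- S. Tu, R. Frostig, M. Soltanolkotabi (2022). Learning from many trajectories. arXiv:2203.17193.
- R. Zhao, Y. Yu, A. Y. Zhu, C. Yang, D. Zhou (2025a). Sample and computationally efficient continuous-time reinforcement learning with general function approximation. *UAI*. arXiv:2505.14821.
- R. Zhao, Y. Yu, R. Wang, C. Huang, D. Zhou (2025b). Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103.
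- I. Ziemann, S. Tu (2022). Learning with little mixing. arXiv:2206.08269.

## A Proof of Theorem 4.3

Put $\ell=L(1+L)$. By Lemma E.3, there is a constant $\kappa\ge1$ such that the transition density of the true diffusion satisfies, under every policy,
$$P_t(x,y)\le\kappa t^{-d/2}\quad(0<t\le1),\qquad P_t(x,y)\ge1/\kappa\quad(1/2\le t\le1).\tag{5}$$
In particular, $p_k(S)\ge\operatorname{vol}(S)/(2\kappa)$ for every Borel set $S$ of states.

Let $\mu_k(h)$ be the average of $\int_0^1h(z(t))\,dt$ over the $n$ rollouts of phase $k$. An object attached to a phase is *predictable* if it is determined before the first rollout of that phase.

**Lemma A.1.** *Let $s\ge2$ be an integer and let $n\ge Cs^{(d-2)_+}\log^2(Ks/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) Let $\Phi$ be a finite family of predictable sequences of functions $\varphi_j:\mathcal X\to[0,1]$. For every sequence in $\Phi$ and every $k\le K$,*
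$$\sum_{j\le k}p_j(\varphi_j)\le4\sum_{j\le k}\mu_j(\varphi_j)+s^{-d}\log(4|\Phi|/\delta).$$

*(b) For each phase $k$, take at most $s^d$ predictable sets $S$ with $p_k(S)\ge s^{-d}/(2\kappa)$. All of them satisfy $\mu_k(S)\ge p_k(S)/8$.*

*Proof.* Let $J=s^2$ and $\tau=1/J$. Direct integration gives
$$\Gamma:=\int_\tau^1t^{-d/2}\,dt\le3s^{(d-2)_+}\log s.$$

*Step 1: smoothing.* For a rollout of phase $j$ and $1\le i\le J$, put
$$Y_i=\int_{(i-1)\tau}^{i\tau}\varphi_j(x(t))\,dt\in[0,\tau].$$
Let $\bar Y_i$ be its conditional expectation given everything before this rollout and, if $i\ge2$, the path up to time $(i-2)\tau$.

List the windows with even $i$, over all rollouts, in chronological order. Each $Y_i$ is measurable with respect to the information used for the next $\bar Y$ in the list. The same is true for odd $i$. Apply Lemma E.1(a) to both lists and take a union bound over $\Phi$. With probability at least $1-\delta/2$, for every sequence and every $k$,
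$$\frac1n\sum\bar Y_i\le2\sum_{j\le k}\mu_j(\varphi_j)+\frac{4\tau}{n}\log\frac{4|\Phi|}{\delta}.\tag{6}$$
The sum on the left runs over all windows of the first $k$ phases.

*Step 2: a second moment.* Condition on the history before phase $j$ and consider one rollout. Define
$$V_i(y)=\int_\tau^{2\tau}P_t(x(i\tau),y)\,dt,\qquad V(y)=\sum_{i=0}^{J-2}V_i(y),\qquad v_j(y)=\mathbb EV(y).$$
The Markov property gives $v_j(y)=\int_\tau^1\!\int P_t(x,y)\,q_j(dx)\,dt$ and
$$\sum_{i=1}^J\bar Y_i=\bar Y_1+\int\varphi_jV\,dy,\qquad p_j(\varphi_j)=\bar Y_1+\int\varphi_jv_j\,dy.\tag{7}$$
Note that $\int v_j\le1$, and that $v_j\ge1/(2\kappa)$ by (5).

By the Chapman–Kolmogorov equation and (5),
$$\mathbb E\Big[\sum_{i'\ge i}V_{i'}(y)\,\Big|\,x(t),\ t\le i\tau\Big]=\int_\tau^{1-i\tau}P_t(x(i\tau),y)\,dt\le\kappa\Gamma.$$
Since $V^2\le2\sum_iV_i\sum_{i'\ge i}V_{i'}$, it follows that $\mathbb EV(y)^2\le2\kappa\Gamma v_j(y)$.

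*Step 3: domination.* Let $U_j$ be the set of $y$ at which the average of $V(y)$ over the $n$ rollouts of phase $j$ is below $v_j(y)/2$. Conditionally on the history before phase $j$, Lemma E.2 gives
$$\mathbb P(y\in U_j)\le\exp\Big(-\frac{nv_j(y)}{16\kappa\Gamma}\Big)\le\exp\Big(-\frac{n}{32\kappa^2\Gamma}\Big)\le\frac{\delta s^{-d}}{16\kappa K}.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{j\le K}\int_{U_j}v_j\,dy\le\frac{s^{-d}}{8\kappa}.$$

Split the second integral in (7) over $U_j$ and its complement. This bounds $p_j(\varphi_j)$ by $\int_{U_j}v_j$ plus $2/n$ times the sum of all $\bar Y_i$ in phase $j$. Together with (6), we obtain
$$\sum_{j\le k}p_j(\varphi_j)\le4\sum_{j\le k}\mu_j(\varphi_j)+\frac{8\log(4|\Phi|/\delta)}{ns^2}+\frac{s^{-d}}{8\kappa}.\tag{8}$$
Since $ns^2\ge Cs^d\log^2(Ks/\delta)$, this proves (a).

For (b), associate with each set $S$ the sequence equal to $\mathbf 1_S$ in its own phase and zero in all others. Then $|\Phi|\le Ks^d$. For $C$ large, the last two terms of (8) sum to at most $s^{-d}/(4\kappa)\le p_k(S)/2$. Rearranging proves (b). ∎

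*Proof of Theorem 4.3.* Take $s=\lceil M^{1/(d+2)}\rceil$. By (2), Lemma A.1 applies with $\delta/3$ in place of $\delta$. Partition the torus into $s^d$ cubes $Q$ of side $1/s$. Part (b) gives $p_j(Q)\le8\mu_j(Q)$ for all $j$ and $Q$.

For $h\in\mathcal G$, the function $h_j(x)=h(x,\pi_j(x))$ is $2\ell$-Lipschitz. Its oscillation on each cube is at most $\omega=2\ell\sqrt d/s$. If $x\in Q$ and $h_j(x)\ge2\omega$, then $\inf_Qh_j\ge h_j(x)/2$. Therefore
$$h_j^2\le4\sum_Q\big(\inf_Qh_j\big)^2\mathbf 1_Q+\min\{h_j,2\omega\}^2.$$

The $p_j$-integral of the first term is at most $32\mu_j(h^2)$. For the second term, apply part (a) to $\varphi_j=\min\{h_j/(2\omega),1\}^2$. This yields
$$\sum_{j\le k}p_j(h^2)\le36\sum_{j\le k}\mu_j(h^2)+4\omega^2s^{-d}\log(12|\mathcal G|/\delta),$$
where $\omega^2s^{-d}=4d\ell^2s^{-d-2}\le C/M$.

Finally, reveal all paths of each phase before revealing its measurement times one by one. By Lemma E.1(a), with probability at least $1-\delta/3$, for all $h$ and $k$,
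$$\sum_{j\le k}\mu_j(h^2)\le2\sum_{j\le k}\hat\mu_j(h^2)+\frac{8\log(3|\mathcal G|/\delta)}{nm}.$$
Combining the last two displays and using $nm\ge M$ proves the theorem. ∎

## B Proof of Theorem 4.4

We begin with an $L^1$ version of the usual Grönwall estimate.

**Lemma B.1.** *Let $\Lambda=\ell e^{\ell+d\ell^2/2}$ and $p=p_{\pi,q}$. For all $f\in\mathcal F$ and $b\in\mathcal R$,*
$$|R(\pi,q,f,b)-R(\pi,q,f^*,b^*)|\le\Lambda\big(p(\|f-f^*\|)+p(|b-b^*|)\big).$$

*Proof.* Lift both equations to $\mathbb R^d$ and couple them with the same initial state and Wiener process. Let $e(t)$ be the difference of the solutions. For $a>0$, put $\psi(e)=(a^2+\|e\|^2)^{1/2}$. Then $\|\nabla\psi\|\le1$ and $\operatorname{tr}\nabla^2\psi\le d/\psi$.

Write $z(t)$ for the true trajectory. By Itô's formula, the drift of $\psi(e(t))$ is at most
$$\ell\|e\|+\|f-f^*\|(z(t))+\frac{d\ell^2\|e\|^2}{2\psi}\le\Big(\ell+\frac{d\ell^2}2\Big)\psi+\|f-f^*\|(z(t)).$$
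The stochastic integral has a bounded integrand. Take expectations, apply Grönwall's inequality and let $a\to0$. For $t\le1$ this gives
$$\mathbb E\|e(t)\|\le e^{\ell+d\ell^2/2}\,p(\|f-f^*\|).$$
The two values differ by at most $\ell\sup_t\mathbb E\|e(t)\|+p(|b-b^*|)$. ∎

Let $\mathcal H_k\subseteq\mathcal H$ consist of the errors of the members of $\mathcal F_k$ and $\mathcal R_k$.

**Lemma B.2.** *For a suitable constant $C_0$, the following holds with probability at least $1-\delta/2$. For all $k$ we have $f^*\in\mathcal F_k$, $b^*\in\mathcal R_k$, and*
$$\sum_{z\in\mathcal D_k}h(z)^2\le4C_0\beta\qquad\text{for every }h\in\mathcal H_k.\tag{9}$$

*Proof.* We treat $\mathcal F$; the argument for $\mathcal R$ is the same. By Lemma E.1(b), outside an event of probability $\delta/8$, for all $f'\in\mathcal F_\alpha$ and all $k$,
$$2\sum_{\mathcal D_k}\langle f'-f^*,\xi\rangle\le\frac14\sum_{\mathcal D_k}\|f'-f^*\|^2+C\beta.$$
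The conditional expectation of each $e^{\|\xi\|}$ is bounded by a constant. Hence $\sum\|\xi\|\le CN+\log(8/\delta)$ outside another event of probability $\delta/8$.

Approximate any $f\in\mathcal F$ by some $f'\in\mathcal F_\alpha$. Using $\|f'-f^*\|^2\le2\|f-f^*\|^2+2\alpha^2$ and (1), we get
$$\mathcal L_k(f)-\mathcal L_k(f^*)=\sum_{\mathcal D_k}\big(\|f-f^*\|^2-2\langle f-f^*,\xi\rangle\big)\ge\frac12\sum_{\mathcal D_k}\|f-f^*\|^2-C_0\beta.$$
This shows that $f^*\in\mathcal F_k$. For $f\in\mathcal F_k$ the left side is at most $C_0\beta$, which gives (9). ∎

Set $c_0=1/(4\Lambda)$ and $\eta=c_0\epsilon$. Call phase $k$ *settled* if $p_k(h)\le\eta$ for all $h\in\mathcal H_k$.

**Lemma B.3.** *On the event of Lemma B.2, if some phase is settled, then the output is $\epsilon$-optimal.*

*Proof.* Let phase $k$ be settled. By Lemma B.1, the values of $(\pi_k,q_k)$ under the models in $\mathcal F_k\times\mathcal R_k$ lie in an interval of length $4\Lambda\eta=\epsilon$. By optimism, the largest is at least the true optimal value $R^*$. Hence $\underline R_k\ge R^*-\epsilon$. The true value of the output is at least its own certificate, which is at least $\underline R_k$. ∎

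*Proof of Theorem 4.4.* Apply Theorem 4.3, with failure probability $\delta/2$, to the errors of the members of $\mathcal F_\alpha$ and $\mathcal R_\alpha$. Replacing $h\in\mathcal H$ by the corresponding element of the cover changes $h^2$ by at most $4\alpha$. Also, $K\alpha=\alpha N/(nm)\le\beta/M$. Together with (9), this gives, for all $k$ and $h\in\mathcal H_k$,
$$\sum_{j<k}p_j(h^2)\le\frac{288C_0\beta}{nm}+\frac{C\beta}{M}\le\eta^2,$$
provided the constant in the definition of $M$ is large enough.

If phase $k$ is unsettled, then by Jensen's inequality some $h\in\mathcal H_k$ has $p_k(h^2)>\eta^2$. So the occupancy measures of the unsettled phases form an $\eta$-independent sequence. There are at most $D(\eta)<K$ of them, and Lemma B.3 applies. ∎

## C Proof of Theorem 5.1

Define the width
$$W_k(x)=\sup_{h\in\mathcal H_k}h(x,\pi_k(x)).$$
It is predictable, $2\ell$-Lipschitz and at most $2$. If phase $k$ is unsettled, then $p_k(W_k)>\eta$.

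*Step 1: a large level set.* Let $\lambda_i=2^i\eta/4$, so that $\lambda_I\ge2$. Then
$$W_k\le\eta/2+\sum_{i=1}^I\lambda_i\mathbf 1\{W_k>\lambda_i\}.$$
In an unsettled phase, some $i\in\{1,\dots,I\}$ therefore has $\lambda_i\,p_k(W_k>\lambda_i)>\eta/(2I)$. Take the least such $i$, call $\lambda=\lambda_{i-1}$ the *level* of the phase, and put $S_k=\{W_k>\lambda\}$. Note that $\eta/4\le\lambda<1$.

The set $S_k$ contains $\{W_k>2\lambda\}$, which is nonempty. Hence it also contains a ball of radius $\lambda/(2\ell)\le1/4$. By (5),
$$p_k(S_k)\ge\max\Big\{\frac{\eta}{4I\lambda},\,c\lambda^d\Big\}\ge c\Big(\frac\eta I\Big)^{d/(d+1)}.\tag{10}$$
The last step takes a geometric mean with weights $d/(d+1)$ and $1/(d+1)$. In settled phases put $S_k=\mathcal X$.

*Step 2: many measurements fall in the level set.* Take $s=\lceil C(I/\eta)^{1/(d+1)}\rceil$. By (10) and the assumption on $n$, Lemma A.1(b) applies. With probability at least $1-\delta/4$, we have $\mu_k(S_k)\ge p_k(S_k)/8$ for all $k$.

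Now apply Lemma E.1(a) to the measurement times of each phase. Outside a further event of probability $\delta/4$, every unsettled phase of level $\lambda$ has at least
$$\frac{nm\,\mu_k(S_k)}2-\log\frac{4K}\delta\ \ge\ \frac{nm\,\eta}{64I\lambda}-2\beta\ \ge\ \frac{nm\,\eta^2}{256I\lambda^2}-2\beta\ \ge\ \frac{8C_0\beta}{\lambda^2}\tag{11}$$
measurements in $S_k$.

*Step 3: few phases share a level.* Fix an outcome on which (11) and the conclusions of Lemma B.2 hold. Suppose the unsettled phases $k_1<\dots<k_l$ all have level $\lambda$. Independently for each $i$, choose $z_i$ uniformly among the measurements of phase $k_i$ that lie in $S_{k_i}$. Choose $h_i\in\mathcal H_{k_i}$, depending only on $z_i$, with $h_i(z_i)>\lambda$.

By (9) and (11),
$$\mathbb E\Big[\sum_{j<i}h_i(z_j)^2\,\Big|\,z_i\Big]\le\frac{4C_0\beta}{8C_0\beta/\lambda^2}=\frac{\lambda^2}2.$$
By Markov's inequality, each index $i$ satisfies $\sum_{j<i}h_i(z_j)^2\le\lambda^2$ with probability at least $1/2$. So for some choice of points, at least $l/2$ indices satisfy it. Their point masses form a $\lambda$-independent sequence, and thus $l\le2E(\eta/4)$.

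There are $I$ levels, so at most $2I\,E(\eta/4)<K$ phases are unsettled. Lemma B.3 completes the proof. ∎

## D Proofs of the Lower Bounds

In this appendix, $n$ is the learner's total rollout budget. In every instance, $f^*=0$, $g^*$ is constant and $\mathcal Q=\{q\}$. The class $\Pi$ consists of the constant policies on a finite control set. The law of the state path therefore depends on neither the control nor the reward. Let $p$ be its occupancy measure.

### D.1 A Common Construction

Assume (3). Let $O_1,\dots,O_B$ be disjoint open balls of radius $r\le1/2$ with centers $x_i$, and put $\phi_i(x)=(r-|x-x_i|)_+$. Suppose that each $O_i$ is met by a rollout with probability at most $\rho$. Suppose also that, for a constant $c_1>0$,
$$\inf_{\zeta\in\mathbb R}\int_{O_i}(\phi_i+\zeta)^2\,dp\ge\frac{c_1\epsilon^2}B,\qquad p(\phi_i^2)\le\frac{\epsilon^2}B.\tag{12}$$

Let $\mathcal U=\{1,\dots,A\}^B$. For $u,\theta\in\mathcal U$, let $a(u,\theta)$ be the fraction of coordinates on which they agree. The reward class consists of
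$$b_\theta(x,u)=\sum_{i=1}^B\phi_i(x)\mathbf 1\{u_i=\theta_i\}+4\epsilon\big(a(u,\theta)-\tfrac12\big)_+,\qquad\theta\in\mathcal U.$$
We call the last term the *bonus*.

Condition (3) implies $\epsilon\le1/8$, so $0\le b_\theta\le1$. The cones have disjoint supports and distinct controls are at distance at least $1$, so $b_\theta$ is $1$-Lipschitz. A control with $a(u,\theta)\le1/2$ loses at least $2\epsilon$ against $u=\theta$.

**Lemma D.1.** *This instance satisfies (4).*

*Proof.* Let $\theta^*$ be the true parameter. Identify $u$ with the set of pairs $\{(i,u_i):i\le B\}$. Let $S_\theta$ consist of the pairs $(i,\theta_i)$ and $(i,\theta_i^*)$ for those $i$ with $\theta_i\ne\theta_i^*$.

Put $\nu=|u\cap S_\theta|$. Then $(b_\theta-b_{\theta^*})(\cdot,u)$ is a signed sum of $\nu$ cones plus a constant of absolute value at most $4\epsilon\nu/B$. By (12),
$$\frac{c_1\epsilon^2\nu}B\le\int(b_\theta-b_{\theta^*})^2(x,u)\,p(dx)\le\frac{34\epsilon^2\nu}B.$$

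Consider a $\lambda$-independent sequence with $\lambda\ge\eta$, controls $u^l$ and witnesses $\theta^l$. Write $\nu_l=|u^l\cap S_{\theta^l}|$. The last display gives
$$\nu_l\ge\max\Big\{1,\frac{\lambda^2B}{34\epsilon^2}\Big\},\qquad\sum_{j<l}|u^j\cap S_{\theta^l}|\le\frac{\lambda^2B}{c_1\epsilon^2}\le\frac{34}{c_1}\nu_l.$$
Thus at least half of the pairs in $u^l\cap S_{\theta^l}$ occur in at most $68/c_1$ earlier controls. Each of the $AB$ pairs can be counted in this way at most $1+68/c_1$ times. Hence $\sum_l\nu_l\le CAB$, and the lower bound on $\nu_l$ gives (4). ∎

**Lemma D.2.** *(a) Every learner with $n\le cA\min\{1/\rho,B/\epsilon^2\}$ fails.*

*(b) If $x(t)\sim p$ for every $t$, then every open-loop learner with $N\le cAB/\epsilon^2$ measurements fails.*

*Proof.* In case (b), the learner can simulate its unmeasured rollouts by itself, so we may assume $n\le N$. In both cases $n\le AB/\epsilon^2$. By (3), $2^{B/2}\ge8A/\epsilon^2$ and $2^{B/2}\ge B$. Therefore
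$$(n+1)2^{-B}\le1/4.\tag{13}$$

Draw $\theta$ uniformly, and regard the output as play $n+1$. Let $\mathbb P$ be the joint law of $\theta$ and the transcript when the bonus is deleted from all observations. This experiment can be coupled with the real one up to and including the first choice of a control with $a(u,\theta)>1/2$. It suffices to show that such a choice has $\mathbb P$-probability at most $1/2$.

*Step 1: one coordinate is hard to guess.* Let $\mathbb P_i$ be the law when cone $i$ is deleted as well. Under $\mathbb P_i$, the transcript is independent of $\theta_i$.

In case (a), couple $\mathbb P$ and $\mathbb P_i$ by using the same paths and noise. They agree unless the $\mathbb P_i$-experiment contains a rollout that meets $O_i$ and has $u_i=\theta_i$. Hence $\mathrm{TV}(\mathbb P,\mathbb P_i)\le n\rho/A$.

In case (b), each measured state has law $p$, given the history before its rollout and the chosen times. The chain rule gives
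$$\mathrm{KL}(\mathbb P_i\|\mathbb P)=\frac12\,\mathbb E_i\sum_{\text{measurements}}\phi_i(x)^2\mathbf 1\{u_i=\theta_i\}\le\frac{N\epsilon^2}{2AB}.$$

Using Pinsker's inequality in case (b), we have $\mathrm{TV}(\mathbb P,\mathbb P_i)\le2^{-13}$ in both cases if $c$ is small. Every estimator $\hat\theta_i$ therefore satisfies
$$\mathbb P(\hat\theta_i=\theta_i)\le1/A+2^{-13}\le2^{-12}.\tag{14}$$

*Step 2: few coordinates are exposed.* Say that coordinate $i$ becomes *exposed* at the first play before which some value of $\theta_i$ has posterior probability above $2^{-8}$. Let $\hat\theta_i$ be such a value, chosen at that time, and let it be arbitrary if $i$ is never exposed. Then
$$\mathbb P(\hat\theta_i=\theta_i)\ge2^{-8}\,\mathbb P(i\text{ is ever exposed}).$$
By (14), each coordinate is exposed with probability at most $1/16$. By Markov's inequality, more than $B/4$ coordinates are exposed with probability at most $1/4$.

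*Step 3: unexposed coordinates rarely match.* Under $\mathbb P$, the likelihood of each measurement depends on at most one coordinate of $\theta$, because the balls are disjoint. The posterior is therefore always a product measure. At each play, the conditional probability that more than $B/4$ currently unexposed coordinates match is at most $2^B(2^{-8})^{B/4}=2^{-B}$.

By (13), this happens at some play with probability at most $1/4$. So with probability at least $1/2$, no play matches more than $B/2$ coordinates. ∎

### D.2 Proof of Theorem 6.1

Take $\mathcal X=\mathbb T^d$, $g^*=1$ and $q$ uniform. The state is a stationary Brownian motion, and $p$ is Lebesgue measure.

We first show that a ball of radius $r\le1/8$ is met during $[0,1]$ with probability
$$\rho\le Cr^{(d-2)_+}.\tag{15}$$
Run the motion until time $2$. By the strong Markov property and Brownian scaling, after hitting the ball it stays in the concentric ball of radius $2r$ for time $r^2$ with probability at least $c$. By stationarity, the expected time spent in the larger ball is at most $Cr^d$. Thus $c\rho r^2\le Cr^d$. Together with $\rho\le1$, this proves (15).

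Now set $r=\frac18(\epsilon^2/B)^{1/(d+2)}$. By (3), $r\le B^{-1/d}/8$. So a grid of spacing $1/\lceil B^{1/d}\rceil$ supplies the centers of $B$ disjoint balls.

We have $p(\phi_i^2)\le2^dr^{d+2}\le\epsilon^2/B$. By scaling, the infimum in (12) is a positive constant times $r^{d+2}$. Hence (12) holds, and (15) gives $1/\rho\ge c(B/\epsilon^2)^\gamma$. Lemmas D.1 and D.2 prove the theorem. ∎

### D.3 Proof of Theorem 6.2

Use the same Brownian motion and a single cone $\phi$ with $\int\phi=2\epsilon$. Its radius has order $\epsilon^{1/(d+1)}$ and is at most $1/8$ when $\epsilon\le c$. Let $\mathcal U=\{1,\dots,A\}$ and $b_\theta(x,u)=\phi(x)\mathbf 1\{u=\theta\}$. Only the control $\theta$ is $\epsilon$-optimal.

For each fixed $u$, every error function equals either $0$ or $\phi$. So every point of a $\lambda$-independent sequence has $\phi(x)>\lambda$. If two points shared a control, the witness for the later point would exceed $\lambda$ at the earlier one, which is impossible. Thus $E(\eta)\le A$.

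Draw $\theta$ uniformly and couple the learner with its run under the zero reward. The two runs agree unless a rollout of the latter uses control $\theta$ and meets the cone. The success probability is therefore at most $1/A+n\rho/A$. By (15), this is at most $1/2$ when $n\le cA\epsilon^{-\gamma'}$. ∎

### D.4 Proof of Proposition 6.3

(a) On $\mathbb R$, take $g^*=1$, $r=1/2$ and
$$q=(1-\epsilon^2)\delta_0+\frac{\epsilon^2}B\sum_{i=1}^B\delta_{x_i}.$$
Place $0,x_1,\dots,x_B$ so far apart that each $O_i$ is met with probability at most $\rho=2\epsilon^2/B$. Then $p(\phi_i^2)\le\rho/4$. The paths started at $x_i$ give $p$ a density of at least $c\epsilon^2/B$ on $O_i$. Hence (12) holds.

(b) On $\mathbb T^d$, take $g^*=0$ and $r=B^{-1/d}/8$, with centers on the grid of Section D.2. Put $\rho=\epsilon^2/(Br^2)$. Condition (3) gives $B\rho\le1$. Let $q$ spread mass $\rho$ uniformly over each ball and put the remaining mass at a point outside them. The state never moves, so $p=q$. Then $p(\phi_i^2)\le\rho r^2=\epsilon^2/B$, and the infimum in (12) is a positive constant times $\rho r^2$.

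In both cases, Lemmas D.1 and D.2(a) give the claim. ∎

## E Technical Lemmas

**Lemma E.1.** *Let $(\mathscr F_i)$ be a filtration. Each of the following holds with probability at least $1-\delta$, simultaneously for all $l$.*

*(a) If $Y_i\in[0,a]$ is $\mathscr F_i$-measurable, then*
$$\sum_{i\le l}\mathbb E[Y_i\mid\mathscr F_{i-1}]\le2\sum_{i\le l}Y_i+2a\log(1/\delta).$$

*(b) If $e_i$ is $\mathscr F_{i-1}$-measurable, and $\xi_i$ is $\mathscr F_i$-measurable and conditionally centered Gaussian with covariance at most $\sigma^2$ times the identity, then*
$$2\sum_{i\le l}\langle e_i,\xi_i\rangle\le\frac14\sum_{i\le l}\|e_i\|^2+8\sigma^2\log(1/\delta).$$

*Proof.* Apply Ville's inequality to the supermartingales
$$\exp\sum_{i\le l}\frac{\mathbb E[Y_i\mid\mathscr F_{i-1}]-2Y_i}{2a}\qquad\text{and}\qquad\exp\sum_{i\le l}\Big(\frac{\langle e_i,\xi_i\rangle}{4\sigma^2}-\frac{\|e_i\|^2}{32\sigma^2}\Big).$$
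The first is a supermartingale because $e^{-v}\le1-v/2$ on $[0,1]$. The second is one by the Gaussian moment generating function. ∎

**Lemma E.2 (Maurer, 2003).** *Let $V\ge0$ have mean $v>0$ and finite second moment. The average of $n$ independent copies of $V$ is at most $v/2$ with probability at most $\exp(-nv^2/(8\mathbb EV^2))$.*

*Proof.* For $\lambda\ge0$ we have $\mathbb Ee^{-\lambda V}\le\exp(-\lambda v+\lambda^2\mathbb EV^2/2)$. Apply Chernoff's bound with $\lambda=v/(2\mathbb EV^2)$. ∎

**Lemma E.3.** *Assumptions 4.1 and 4.2 imply (5), with $\kappa$ depending only on $d$ and $L$.*

*Proof.* Lift the closed-loop equation periodically to $\mathbb R^d$. Its drift is bounded, and its diffusion coefficient is bounded, Lipschitz and uniformly elliptic. By Theorem 1.2(i) of Menozzi, Pesce and Zhang (2021), it has a transition density $\tilde P_t$, continuous in space, such that for $0<t\le1$,
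$$C^{-1}t^{-d/2}e^{-C|y-\chi_t(x)|^2/t}\le\tilde P_t(x,y)\le Ct^{-d/2}e^{-|y-\chi_t(x)|^2/(Ct)}.$$
Here $\chi_t$ is the deterministic flow of the mollified drift, and $C$ depends only on $d$ and $L$.

The density on the torus is $\sum_{j\in\mathbb Z^d}\tilde P_t(x,y+j)$. For $t\le1$, the exponentials in the upper bound sum to at most a constant. For the lower bound, keep one term with $|y+j-\chi_t(x)|\le\sqrt d/2$ and use $t\ge1/2$. ∎
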